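# Clusterpath Complexity: A Dichotomy for Clustering using Polyhedral Fusion Penalties

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which polyhedral fusion penalties give a convex clustering path of polynomial smoothed complexity. With identity weights in fixed dimension, they are exactly the linear images of the $\ell_1$ norm. For every other polyhedral norm, including $\ell_\infty$ in dimension three, the path can simulate a rectifier network, displaying the state of a neuron by whether two data points are fused. Consequently $n$ points can have a path with $2^{\Omega(n)}$ breakpoints and distinct partitions, and detecting a cluster split is NP-hard. These conclusions survive all perturbations of the data and weights of a certain inverse polynomial size.

## 1. Introduction

Convex clustering assigns a centroid to each observation and penalizes the distances between centroids (Pelckmans et al., 2005; Hocking et al., 2011; Lindsten et al., 2011). Varying the penalty gives the clusterpath, which is meant to replace the tree of hierarchical clustering. For a polyhedral norm this path is piecewise linear, so a homotopy algorithm can compute it exactly, one breakpoint at a time (Rosset & Zhu, 2007). Hocking et al. (2011) proved that with identity weights the $\ell_1$ path never splits a cluster, which gives an $O(pn\log n)$ algorithm for $n$ points in $\mathbb R^p$. For $\ell_\infty$ they observed a rapidly growing number of breakpoints, and gave up path following. We prove that this difficulty is intrinsic, and that only linear images of $\ell_1$ escape it.

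Later work has mostly sought conditions under which the path is a tree. Chi & Steinerberger (2019) obtain one from weights that reflect a tree. Chiquet et al. (2017) state the absence of splits for identity weights and $\ell_q$ penalties; §1.2 shows that $q=\infty$ must be excluded when $p\ge3$. For related models, the weighted fused Lasso on a chain has $\Theta(n^2)$ breakpoints in the worst case (Bento et al., 2018). The Lasso and the support vector machine can have exponentially many (Mairal & Yu, 2012; Gärtner et al., 2012), but for the Lasso a small random perturbation of the design restores a polynomial bound (Li & Singer, 2018). In our setting there is no design matrix or graph to choose, only the positions of the points, and the lower bound survives their perturbation.

### 1.1. Motivation by exact path following

Fix a polyhedral norm $N(x)=\max_{z\in B}\langle z,x\rangle$ on $\mathbb R^p$, where $B=-B$ is a polytope. For $X\in\mathbb R^{n\times p}$, the clusterpath $\alpha(\lambda)$, $\lambda\ge0$, solves

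$$\min_{\alpha\in\mathbb R^{n\times p}}\ \frac12\|\alpha-X\|^2+\lambda\sum_{i<j}w_{ij}N(\alpha_i-\alpha_j). \tag{1}$$

Here $\|\cdot\|$ is the Euclidean or Frobenius norm. Unless stated otherwise $w_{ij}=1$, and we write $\Omega(\alpha)=\sum_{i<j}N(\alpha_i-\alpha_j)$. Clusters are the classes of equal rows of $\alpha$. A *split* occurs when two rows are equal at some $\lambda$ and differ at a larger one. The positive constants $c,C$, and those in $O(\cdot)$, depend only on $N$ and may change from line to line. We write $x_\pm=\max(\pm x,0)$.

Following Spielman & Teng (2004), add independent noise, uniform on $[-\sigma,\sigma]$ with $0<\sigma\le1$, to the entries of a matrix in $[-1,1]^{n\times p}$. The *smoothed complexity* $S_N(n,\sigma)$ is the supremum, over such matrices, of the expected number of breakpoints. We say that $N$ is *of $\ell_1$ type* if $N(x)=\|Mx\|_1$ for an invertible $M$. Table 1 summarizes our main result, Theorem 2.

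*Table 1. Number of breakpoints with identity weights.*

| Norm | Breakpoints |
|---|---|
| $\ell_1$, or $\ell_\infty$ with $p\le2$ | at most $p(n-1)$, by Hocking et al. (2011) |
| any norm of $\ell_1$ type | $S_N(n,\sigma)=O(n^{7/2}/\sigma)$ |
| any other polyhedral norm | $S_N(n,\sigma)\ge2^{cn}$ for $\sigma\le n^{-C}$ |

### 1.2. The geometry of a split

Two distant points usually exert a constant force on each other. The exception is a pair whose difference lies on a crease of the norm: such a pair behaves like a fused pair in one direction.

For example, take the $\ell_\infty$ norm, the points $(-1,1,0)$, $(1,-1,0)$, $(414,400,0)$, and twelve copies of $(1200,0,1000)$. For $\lambda\le2$ no centroid moves by more than 28, so the twelve copies contribute only linear terms to the problem for the first three points. The quantities $\alpha_{i1}-\alpha_{i2}$, $i=1,2,3$, then solve the one-dimensional problem (1) with data
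$$(-2+12\lambda,\ \ 2+12\lambda,\ \ 14).$$
The first two centroids agree in the remaining directions. At $\lambda=7/6$ the one-dimensional solution is $(14,14,14)$, and at $\lambda=11/6$ it is $(20,\,61/3,\,53/3)$. Thus a distant point presses two centroids together and later releases them.

In Section 2 we assemble such interactions into a computing device. In Section 3 we prove an upper bound for all polyhedral norms. In Section 4 we derive the dichotomy and the hardness result.

## 2. Construction

Let $\mathcal A$ contain one vector for each edge direction of $B$. These vectors span $\mathbb R^p$. If they form a basis, then every tangent cone of $B$ at a vertex is an orthant in that basis. In that case $B$ is a box and $N$ is of $\ell_1$ type.

In this section $N$ is not of $\ell_1$ type, so $\mathcal A$ has a minimal dependent subset. Hence there are $r\ge3$ pairwise nonparallel edges $[b_k-a_k,\,b_k+a_k]$ with

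$$\sum_{k=1}^r\theta_ka_k=0,\qquad\text{all }\theta_k\ne0, \tag{2}$$

and this relation is unique up to scale. We may assume $a_k\in\mathcal A$. For $\ell_\infty$ with $p\ge3$, one can take the sides of a triangular face of $B$.

### 2.1. Points on a grid interact only along its axes

The normal cone of the $k$-th edge spans $a_k^\perp$. Choose $u_k$ in its relative interior with $\langle a,u_k\rangle\neq0$ for all $a\in\mathcal A\setminus\{a_k\}$. For $t\neq0$ and $\|x\|\le c|t|$,

$$N(tu_k+x)=N(tu_k)+\operatorname{sign}(t)\langle b_k,x\rangle+|\langle a_k,x\rangle|. \tag{3}$$

Give each of the first $n-1$ points a *site* $q_i\in\{0,\dots,n\}^r$, with at most two points per site. The last point is the *driver*. For a displacement $\xi\in\mathbb R^{n\times p}$ we use the following terms.

- Two points whose sites differ only in coordinate $k$ form a *link* of direction $k$, with *gap* $\langle a_k,\xi_i-\xi_j\rangle$.
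- Two points with the same site are *twins*.
- A *wire* is a maximal set of points whose sites agree in coordinates $2,\dots,r$.
- The *height* of point $i$ is $h_i=\langle a_1,\xi_i\rangle$.

Set
$$\Psi(\xi)=\sum_{\text{links}}|\text{gap}|+\sum_{\text{twins }i,j}N(\xi_i-\xi_j).$$

**Lemma 1.** *For any wire $S$ there are matrices $P^\pm$ with entries $O(n^{r+6})$, and $d^\pm$ with entries $O(n)$, such that*
$$\Omega(P^\pm+\xi)=\Omega(P^\pm)+\langle d^\pm,\xi\rangle+\Psi(\xi)\qquad\text{for }\|\xi\|\le cn^5.$$
*Rows of $P^\pm$ are at least $cn^5$ apart, except for twins. Outside the row of the driver, $d^+-d^-$ has rows $2a_1$ on $S$ and zero elsewhere.*

*Proof.* For $i<n$ put $P_i=n^5\sum_kT^kq_{ik}u_k$, where $T=Cn$ with $C$ large. Let $a\in\mathcal A$, and suppose that $q_i,q_j$ differ in a coordinate $k$ with $a_k\ne a$. The largest such $k$ dominates the sum, so

$$|\langle a,P_i-P_j\rangle|\ge n^5. \tag{4}$$

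If the sites differ in two or more coordinates, (4) holds for every $a$. The norm is linear on any ball that avoids all the hyperplanes $a^\perp$, so this pair contributes an affine term. By (3), a link contributes an affine term plus the absolute value of its gap. Twins contribute $N(\xi_i-\xi_j)$.

The level $\langle a_1,P_i\rangle$ is constant on each wire, and by (4) distinct wires have levels at least $n^5$ apart. Let $\eta^\pm$ be the level of $S$ plus $\mp n^5/2$. Place the driver at $Ru_1+\eta^\pm a_1/\|a_1\|^2$, where $R=Cn^{r+6}$ with $C$ large. By (3), its interaction with point $i$ is an affine term plus
$$|\eta^\pm-\langle a_1,P_i\rangle+h_n-h_i|.$$
The sign inside is constant for $\|\xi\|\le cn^5$. It differs between the two placements exactly when $i\in S$, which gives the formula for $d^+-d^-$. □

### 2.2. Linear systems can be drawn on the grid

Consider a system in which each equation says that two or three distinct variables sum to zero. Number the variables from 1, and suppose that each occurs in some equation. Certain variables are declared *soft*, and these must occur in exactly one equation. Our encoding is related to that of linear programs by line sums of tables (De Loera & Onn, 2006).

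A *cell* is a pair $(v,v')$ of nonnegative integers. We use two kinds of signed cycles of cells.

- An equation in $v_1,\dots,v_l$ has positive cells $(v_j,v_j)$ and negative cells $(v_j,v_{j+1})$, with indices modulo $l$.
- The *ground cycle* of $(v,v')$ has positive cells $(v,v'),(0,0)$ and negative cells $(v,0),(0,v')$.

Take the cycle of each equation, the ground cycle of each of its negative cells, and the ground cycle of $(v,v)$ for each soft $v$. Give each cycle its own index $z$. For every cell $(v,v')$ of that cycle and every $\omega\in\{0,1\}^{r-3}$, create a point at site $(z,v,v',\omega)$. Its sign $\varepsilon_i$ is the sign of the cell times $(-1)^{|\omega|}$. We call the points of one cycle a *sheet*. When $r=3$, the index $\omega$ can be ignored.

For a soft variable $v$, we call the wire $(v,v,\omega=0)$ soft. It has a *base* point in the ground sheet and a *reference* point in the equation sheet. Let $g_v$ be the reference height minus the base height. On every other wire choose any reference point. Let $\rho(\xi)$ be the sum of the absolute gaps of all links that do not lie within a soft wire.

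Let $h(v,v')$ be the sum over $\omega$ of $(-1)^{|\omega|}$ times the reference height of wire $(v,v',\omega)$. For the cells in use with $v,v'\ne0$, set
$$H(v,v')=h(v,v')-h(v,0)-h(0,v')+h(0,0).$$
The *value* of variable $v$ is the linear form $H_v(\xi)=H(v,v)$. It satisfies $|H_v(\xi)|\le C\|\xi\|$.

**Lemma 2.** *For every $\xi$ the following hold.*

*(a) The values $H_v(\xi)$ satisfy each equation up to $C\rho(\xi)$, and $|g_v-H_v|\le C\rho(\xi)$ for soft $v$.*

*(b) For every solution $x$ of the system there is $\xi'$ with $\rho(\xi')=0$, with values $x$, and with*
$$\max_i\|\xi'_i-\xi_i\|\le C\Big(\rho(\xi)+\max_v|x_v-H_v(\xi)|\Big).$$

*Proof.* Within a sheet, each point has exactly one link in each direction $k\ge2$, and this link joins opposite signs. Orient links from positive to negative. By (2),

$$\theta_1\sum_i\varepsilon_ih_i+\sum_{k\ge2}\theta_k\sum_{e\text{ of direction }k}\operatorname{gap}_e=0. \tag{5}$$

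This is the only linear relation between the heights and gaps of the sheet. Indeed, in any relation the coefficient of $\xi_i$ must vanish. By the uniqueness of (2), the coefficients of the height and links of $i$ are then a multiple of those in (5). Linked points have the same multiple, and the sheet is connected.

Therefore the map from displacements of a sheet to its heights and gaps is onto the hyperplane (5). Sheets have only two shapes, so this map has a right inverse of norm at most $C$.

For (a), equation (5) gives $|\sum_i\varepsilon_ih_i|\le C\rho$ in each sheet. Every height is within $\rho$ of the reference height of its wire, except that a base height is lower by $g_v$. The ground sheets thus give $|H(v,v')|\le C\rho$ for $v\ne v'$, and $|H_v-g_v|\le C\rho$ for soft $v$. On an equation cycle the signed sums of $h$ and $H$ coincide, so $|\sum_jH_{v_j}|\le C\rho$.

For (b), change the reference heights of the wires $(v,v',0)$ with $v,v'\neq0$, so that $H(v,v)=x_v$ and $H(v,v')=0$ for $v\neq v'$. Keep the other reference heights. Give every point the reference height of its wire, lowered by $x_v$ for the base point of $v$. By the estimates just proved, these changes obey the stated bound. The new heights have signed sum zero in every sheet. The right inverse then realizes them with all gaps inside the sheets equal to zero. □

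### 2.3. The penalty evaluates a network

A *network* has input layer $(1,\tau)$, with $\tau\ge0$. Each later layer is the componentwise positive part of an integer matrix times the previous layer. The absolute row and column sums of these matrices are at most 8. The coordinates of the later layers are the *neurons*, some of which are *marked*.

We will damp the signal from layer to layer, so that later neurons cannot overrule earlier ones. This device goes back to Klee & Minty (1972), and the evaluation of circuits by linear programs to Dobkin et al. (1979).

Let the network have $m$ neurons, and put $J=\lceil10\log_2n\rceil$. Introduce real inputs $s,t$. Prepend two layers that turn $(2^{-2J}s,\,2^{-J}t)$ into $(2^{-2J}s_+,\,2^{-J}|t|)$, using $|t|=t_++t_-$. Then divide every matrix by 16. The neuron values $y^*$ of this damped network are the unique solution of

$$y=\pi_+,\qquad \pi=Wy+U(s,t). \tag{6}$$

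Here $W$ is strictly triangular with absolute column sums at most $1/2$, and $U$ is linear with $\|U(s,t)\|_1\le C2^{-J}(|s|+|t|)$. By homogeneity, when $s>0$ each original neuron takes a positive multiple of its original value at

$$\tau=2^J|t|/s. \tag{7}$$

**The linear system.** Its free variables are $s,t$ and the $y_j$. Equations of the allowed form define negatives and negated sums of existing variables, and hence copies and sums. They also define halves:
$$v+v'=0,\quad v'+v''=0,\quad v+v''+x=0\qquad\Longrightarrow\qquad v'=x/2.$$
Compute $2^{-2J}s$ and $2^{-J}t$ by repeated halving. For each neuron, use a bounded number of further operations to create two soft variables, equal to $y_j$ and $y_j-\pi_j$. Each is the output of a final negation and is not used again.

The free variables determine a unique solution, through a linear map of norm at most $C$ for the maximum norm. An assignment that satisfies each equation up to $\delta$ is within $C\delta$ of the solution with the same free variables. Both facts hold because errors decay geometrically along the halving chains, and only boundedly many operations follow.

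**The twins.** Draw the system as in §2.2. For each marked neuron, add two twins $i,i'$ to the soft wire $v$ that carries $y_j$, with an unused first coordinate. They have no links outside this wire. We have now used $O(m+\log n)$ points. If $n\ge Cm$, we can pad to $n-1$ points with sites that have no links.

Let $\beta=\min\{N(x):\langle a_1,x\rangle=1\}>0$. Let $h^-\le h^+$ be the base and reference heights of wire $v$ in sorted order. Define
$$\chi_v=\sum_{l\in\{i,i'\}}\big(|h_l-h^-|+|h_l-h^+|\big)+N(\xi_{i'}-\xi_i)-\big(\beta+\tfrac12\big)(h_{i'}-h_i)-\tfrac32|g_v|.$$
The function $|h-h^-|+|h-h^+|\pm h/2$ has its unique minimum at $h^\mp$, and the two minima add up to $\frac32|g_v|$. Also $N(\xi_{i'}-\xi_i)\ge\beta(h_{i'}-h_i)$. Hence $\chi_v\ge0$, and

$$\chi_v=0\iff h_i=h^-,\quad h_{i'}=h^+,\quad N(\xi_{i'}-\xi_i)=\beta|g_v|. \tag{8}$$

These conditions can always be met by moving the twins. As a function of the twins, $\chi_v$ is a maximum of finitely many affine functions whose slopes depend only on $N$. Hoffman's (1952) bound says that the distance to a nonempty polyhedron $\{Ax\le b\}$ is at most a constant depending only on $A$ times the largest violation. So a move of size at most $C\chi_v$ achieves (8).

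**The local penalty.** Up to linear terms, a soft wire contributes $\mu_v|g_v|+\chi_v$ to $\Psi$. Here $\mu_v=5/2$ if it carries twins, and otherwise $\mu_v=1$ and $\chi_v=0$. Let $\kappa=c/n$ with $c$ small. Since $|g|=g+2g_-$, the function

$$\Phi(\xi)=\rho(\xi)+\sum_{v\text{ soft}}\big(\kappa g_v+2\mu_v(g_v)_-+\chi_v\big)$$

differs from $\Psi$ by a linear form with entries $O(1)$. It is convex, positively homogeneous and nonnegative.

Write $s(\xi),t(\xi),y(\xi)$ for the values of the free variables. Call $\xi$ *exact* if $\rho(\xi)=0$, all $\chi_v=0$, and these values satisfy (6). By (8) and Lemma 2(a), for exact $\xi$ the twins of neuron $j$ coincide if and only if $y_j=0$.

**Lemma 3.** *For every $\xi$ there is an exact $\xi'$ with*
$$\|\xi-\xi'\|\le Cn^{3/2}\big(\Phi(\xi)-\Phi(\xi')\big).$$

*Proof.* Let $s,t,y$ be the free values of $\xi$, and let $\pi=Wy+U(s,t)$. Let $y^*,\pi^*$ solve (6) for the same $s,t$. Let $x$ and $x^*$ be the solutions of the linear system with free variables $(s,t,y)$ and $(s,t,y^*)$. Put $\delta=\|y-y^*\|_1$ and $e=y-\pi_+$. Then
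$$\|\pi-\pi^*\|_1\le\delta/2,\qquad \|e\|_1\ge\delta-\|\pi-\pi^*\|_1\ge\delta/2.$$

Let $\varphi(g)=g+4g_-$. Since $e_j=\min(y_j,\,y_j-\pi_j)$,
$$\varphi(y_j)+\varphi(y_j-\pi_j)\ \ge\ |\pi_j|+2e_j+4(e_j)_-=|\pi_j|+2|e_j|.$$
Summing over $j$ gives $\sum_{v\text{ soft}}\varphi(x_v)\ge\|\pi^*\|_1+\delta/2$.

By Lemma 2(a) and the stability of the linear system, $|H_v(\xi)-x_v|\le C\rho$ for all $v$, and $|g_v-x_v|\le C\rho$ for soft $v$. The function $\varphi$ is 3-Lipschitz, and $\kappa g+2\mu_vg_-\ge\kappa\varphi(g)$. Choose the constant in $\kappa$ so that $3Cn\kappa\le1/2$. Then

$$\Phi(\xi)\ \ge\ \kappa\|\pi^*\|_1+\frac\rho2+\frac{\kappa\delta}2+\sum_v\chi_v. \tag{9}$$

Apply Lemma 2(b) to $x^*$. This moves each point other than the twins by at most $C(\rho+\delta)$, and changes each $\chi_v$ by at most $C(\rho+\delta)$. Then move the twins to satisfy (8). The result $\xi'$ is exact, and
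$$\Phi(\xi')=\kappa\|\pi^*\|_1,\qquad \|\xi-\xi'\|\le C\sqrt n\,\Big(\rho+\delta+\sum_v\chi_v\Big).$$
Comparing with (9) proves the lemma. □

### 2.4. The clusterpath sweeps the input of the network

It remains to choose data for which the optimal displacement is exact, and for which $t$ changes sign as $\lambda$ grows. Let $I_n=[n^7-n^2,\ n^7+n^2]$.

**Theorem 1.** *Let $N$ be a polyhedral norm that is not of $\ell_1$ type. There is a constant $K$ such that, for every network with $m\ge1$ neurons and every $n\ge Km$, there are $\bar X\in\mathbb Z^{n\times p}$ with entries at most $n^K$ in absolute value, and disjoint pairs of points indexed by the marked neurons, with the following property.*

*Suppose that $\max_{i,k}|X_{ik}-\bar X_{ik}|\le1$ and $\max_{i,j}|w_{ij}-1|\le n^{-9}$. Then there is a continuous function $\tau:I_n\to[0,\infty)$, which vanishes somewhere and exceeds 1 at both ends, such that for every $\lambda\in I_n$ the clusters of $\alpha(\lambda)$ with more than one point are exactly the pairs of the marked neurons that vanish on input $\tau(\lambda)$.*

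*If $B$ is rational, $\bar X$ can be computed in time polynomial in $n$.*

*Proof.* By taking $K$ large we may assume that $n$ is large.

*Choice of data.* Let $V$ be the subspace of displacements with $\rho=0$ and $y=0$, in which twins coincide and have the reference height of their wire. Let $\Pi$ be the orthogonal projection onto $V$. Apply Lemma 2(b) at $\xi=0$, and give twins the displacement of their reference point. This shows that $V$ contains a displacement of norm at most $C\sqrt n(|s|+|t|)$ with any prescribed values $s,t$. In particular, fix $\xi^0\in V$ with
$$s(\xi^0)=n^4,\qquad t(\xi^0)=0,\qquad\|\xi^0\|\le Cn^{9/2}.$$

Let $\zeta\in V$ satisfy $\langle\zeta,\xi\rangle=t(\Pi\xi)$ for all $\xi$. The same norm bound gives $t(\zeta)=\|\zeta\|^2\ge c/n$. Now $t$ is a signed sum of the reference heights of boundedly many wires, none of them soft. So on one such wire $S$, the common height of $\zeta$ is at least $c/n$ in absolute value. The driver row of $\zeta$ is zero, because the driver occurs neither in $t$ nor in the constraints defining $V$.

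Apply Lemma 1 to $S$, and absorb the linear form $\Psi-\Phi$ into $d^\pm$. Then $|\langle\zeta,d^+-d^-\rangle|\ge c/n$. Hence one of the two placements, denoted $(P,d)$, satisfies

$$|t(\Pi d)|\ge c/n,\qquad\|d\|\le Cn^{3/2}, \tag{10}$$

and $\Omega(P+\xi)=\Omega(P)+\langle d,\xi\rangle+\Phi(\xi)$ for $\|\xi\|\le cn^5$. Define $\bar X$ by rounding the entries of $P+n^7d+\xi^0$. For rational $B$, all these steps are rational linear algebra of polynomial size.

*Reduction to the local penalty.* Fix $\lambda\in I_n$. The optimality condition for (1) is
$$X_i-\alpha_i=\lambda\sum_{j\ne i}w_{ij}z_{ij},\qquad z_{ij}=-z_{ji}\in\partial N(\alpha_i-\alpha_j)\subseteq B.$$
So $\alpha(\lambda)$ also solves the problem with identity weights for the data $X_i-\lambda\sum_j(w_{ij}-1)z_{ij}$. This correction has entries $O(1/n)$. The corrected data are therefore $P+n^7d+\xi^0+E$, where $E$ may depend on $\lambda$ but has entries at most 2 in absolute value.

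For $\alpha=P+\xi$ with $\|\xi\|\le cn^5$, the corresponding objective is a constant plus

$$\frac12\|\xi-Y\|^2+\lambda\Phi(\xi),\qquad Y=\xi^0+E-(\lambda-n^7)d. \tag{11}$$

Let $\xi$ minimize (11) over all displacements. The maps $Y\mapsto\xi$ and $Y\mapsto Y-\xi$ are nonexpansive and fix zero, so
$$\|\xi\|,\ \|Y-\xi\|\ \le\ \|Y\|\le Cn^{9/2}.$$
Thus $\xi$ lies in the interior of the ball where (11) is valid, and convexity gives $\alpha(\lambda)=P+\xi$. Only twins can be fused, since all other rows of $P$ are $cn^5$ apart.

*The minimizer is exact.* Take $\xi'$ from Lemma 3. Since $Y-\xi\in\lambda\,\partial\Phi(\xi)$,
$$c\lambda n^{-3/2}\|\xi-\xi'\|\le\lambda\big(\Phi(\xi)-\Phi(\xi')\big)\le\langle Y-\xi,\,\xi-\xi'\rangle\le Cn^{9/2}\|\xi-\xi'\|.$$
As $\lambda\ge n^7/2$, this forces $\xi=\xi'$.

*The input moves.* By (6), $\|y(\xi)\|_1\le C2^{-J}\|\xi\|$. Use Lemma 2(b) to set $y=0$ while keeping $s,t$, and adjust the twins, which satisfy (8). This gives
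$$\operatorname{dist}(\xi,V)\le C\sqrt n\,2^{-J}\|\xi\|\le Cn^{-5}.$$
For $\zeta'\in V$, the soft gaps are zero or entries of $-U(s,t)$, and all $\chi_v$ vanish. Hence $\Phi(\zeta')\le C2^{-J}\|\zeta'\|$. Sublinearity of $\Phi$ gives $\langle Y-\xi,\zeta'\rangle\le\lambda\Phi(\zeta')$, so $\|\Pi(Y-\xi)\|\le Cn^{-3}$. Together these bounds give $\|\xi-\Pi Y\|\le1$, and therefore
$$s(\xi)=n^4+O(n^{7/2}),\qquad t(\xi)=-(\lambda-n^7)\,t(\Pi d)+O(\sqrt n).$$
Thus $s>0$ throughout $I_n$. By (10), $t$ has opposite signs and absolute value at least $cn$ at the two ends. The path of (1) is continuous, so (7) defines a function $\tau$ with the stated properties. Exactness identifies the fused twins with the vanishing marked neurons. □

## 3. The smoothed clusterpath: an upper bound from angles

Now let $N$ be any polyhedral norm. Let $\mathcal G$ be the set of linear forms $\alpha\mapsto\langle a,\alpha_i-\alpha_j\rangle$, with $a\in\mathcal A$ and $i<j$, identified with vectors in $\mathbb R^{n\times p}$. A *flat* is the orthogonal complement of a subset of $\mathcal G$. Let $\nu_n$ be the smallest nonzero value of $\|\Pi_Vg\|^2$, over all flats $V$ and all $g\in\mathcal G$.

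**Lemma 4.** $S_N(n,\sigma)\le Cn^{5/2}/(\sigma\nu_n)$.

*Proof.* The penalty $\Omega$ is the support function of a Minkowski sum of copies of $B$, one for each pair. Its face $F=\partial\Omega(\alpha)$ is determined by the signs of the $g(\alpha)$, $g\in\mathcal G$. The orthogonal complement of the direction space of $F$ is a flat $V$ that contains $\alpha$. The optimality condition $X-\alpha\in\lambda F$ gives

$$\alpha=\Pi_V(X-\lambda z)\qquad\text{for any }z\in F. \tag{12}$$

Hence $\alpha$ is continuous and piecewise linear in $(X,\lambda)$, with $\|d\alpha/d\lambda\|\le Cn^{3/2}$. At every breakpoint, some $g(\alpha(\lambda))$ vanishes and is nonzero on an adjacent open interval. For $\lambda\ge C/n$ the path is constant at the mean, as certified by $z_{ij}=(X_i-X_j)/(n\lambda)\in B$.

Fix $g$ and $\lambda$, and move the data along a line $X+ug$. By (12), $g(\alpha)$ is nondecreasing in $u$, with slope $\|\Pi_Vg\|^2$. Where $g(\alpha)\ne0$ this slope is at least $\nu_n$, because $\alpha\in V$. So the set where $0<|g(\alpha)|\le\eta$ meets each such line in length at most $2\eta\|g\|/\nu_n$. The projection of the noise cube along $g$ has volume $(2\sigma)^{np-1}\|g\|_1/\|g\|$. It follows that

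$$\Pr\big(0<|g(\alpha(\lambda))|\le\eta\big)\le\frac{C\eta}{\sigma\nu_n}. \tag{13}$$

Place a grid of mesh $\delta$ on $[0,C/n]$. For each $X$ and all small enough $\delta$, every breakpoint associated with $g$ has its own neighboring grid point at which $0<|g(\alpha)|\le Cn^{3/2}\delta$. By (13) and Fatou's lemma, the expected number of these breakpoints is at most $Cn^{1/2}/(\sigma\nu_n)$. Summing over the $O(n^2)$ forms proves the lemma. □

## 4. Results

### 4.1. Only norms of $\ell_1$ type have polynomial smoothed complexity

**Theorem 2.** *Let $N$ be a polyhedral norm.*

*(a) If $N$ is of $\ell_1$ type, then $S_N(n,\sigma)\le Cn^{7/2}/\sigma$.*

*(b) Otherwise, for all large $n$ there is a matrix in $[-1,1]^{n\times p}$ such that, after any perturbation of its entries by at most $n^{-K}$, the path has at least $2^{cn}$ breakpoints, visits at least $2^{cn}$ partitions, and splits one pair of points at least $2^{cn}$ times. In particular $S_N(n,\sigma)\ge2^{cn}$ for $\sigma\le n^{-K}$.*

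*(c) If $B$ is rational, then $S_N(n,\sigma)\le2^{Cn}/\sigma$.*

*Proof.* (a) Here $\mathcal A$ is a basis $a_1,\dots,a_p$. A flat $V$ is described by $p$ partitions of the points, with $\langle a_k,\alpha_i\rangle$ constant on the blocks of the $k$-th. Suppose that $g=\langle a_k,\alpha_i-\alpha_j\rangle$ does not vanish on $V$. Then $i$ and $j$ lie in different blocks of that partition. Put the $k$-th dual basis vector on the block of $i$, and zero elsewhere. This element of $V$ has $g=1$ and squared norm at most $Cn$. Hence $\nu_n\ge c/n$, and Lemma 4 applies.

(b) We use a sawtooth network, as in Telgarsky (2016), with $D=\lfloor n/(3K)\rfloor$ layers. Layer $k$ holds the constant 1 and the two neurons
$$y_k^\pm=(2\tau_k-1)_\pm,\qquad\text{where }\tau_1=\tau,\quad\tau_{k+1}=y_k^++y_k^-.$$
Mark all the $y_k^+$. The map $\tau\mapsto|2\tau-1|$ sends each half of $[0,1]$ onto $[0,1]$. So each of the $2^D$ sign patterns of $(2\tau_k-1)_{k\le D}$ occurs on an open subinterval. Moreover $y_D^+$ alternates between 0 and 1 at the multiples of $2^{1-D}$.

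Apply Theorem 1. After one of its zeros, $\tau(\lambda)$ takes every value in $[0,1]$, and the first hitting times are increasing. Thus the last pair splits at least $2^{D-2}$ times, and $2^D$ different partitions each occur for infinitely many $\lambda$. On one linear piece of the path the partition is constant, apart from finitely many $\lambda$. So there are at least $2^D$ pieces. Finally, scale the data by $n^{-K}$, which scales $\alpha$ and $\lambda$ by the same factor.

(c) Choose $\mathcal A$ integral, and let $g_1,\dots,g_l\in\mathcal G$ be a basis of $V^\perp$, so that $l\le np$. Then $\|\Pi_Vg\|^2$ is the Gram determinant of $(g_1,\dots,g_l,g)$ divided by that of $(g_1,\dots,g_l)$. The numerator is an integer, and the denominator is at most $C^{np}$ by Hadamard's inequality. Hence $\nu_n\ge2^{-Cn}$, and Lemma 4 applies. □

### 4.2. Application to the $\ell_\infty$ clusterpath

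In the plane, $\|x\|_\infty=\frac12(|x_1+x_2|+|x_1-x_2|)$. After a rotation the problem separates into two one-dimensional problems, which have no splits (Hocking et al., 2011). The path is then a tree with at most $2(n-1)$ breakpoints.

For $p\ge3$, the dual ball has $p(p-1)>p$ edge directions, so $\ell_\infty$ is not of $\ell_1$ type. Theorem 2 gives
$$S_{\ell_\infty}(n,n^{-K})=2^{\Theta(n)}.$$

The lower bounds also hold for the Gaussian weights $w_{ij}=\exp(-\gamma\|X_i-X_j\|^2)$, for any fixed $\gamma>0$. It suffices to shrink the data and the allowed perturbations by a polynomial factor, so that all weights are within $n^{-9}$ of 1, and to apply Theorem 1.

### 4.3. Detecting a split is NP-hard

One might hope to test whether part of the path is a hierarchy without following it. This is also intractable.

**Theorem 3.** *Let $N$ be a rational polyhedral norm that is not of $\ell_1$ type, such as $\ell_\infty$ on $\mathbb R^3$. Given integer data and an interval, it is NP-hard to decide whether the clusterpath with identity weights has a split within that interval. This remains true for polynomially bounded data whose answer is unchanged by all perturbations of the entries of size at most 1.*

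*Proof.* Take a 3-SAT formula in $D$ variables, and the sawtooth network with $D$ layers. Represent the two literals of variable $k$ by $y_k^+$ and $y_k^-$, and a clause by the sum of its literals. Add an output neuron equal to the minimum of $\tau$ and all the clauses, and mark only this neuron. The resulting network has polynomial size. Indeed, nonnegative values can be carried and duplicated through $x=x_+$, and their minima are given by $\min(x,x')=(x-(x-x')_+)_+$.

Apply Theorem 1. The neurons $y_k^+$ and $y_k^-$ are never both positive. So if the formula is unsatisfiable, the output vanishes for all $\tau\ge0$, and the partition is constant on $I_n$. If the formula is satisfiable, the output vanishes at $\tau=0$ and is positive at some $\tau\in(0,1)$. The marked pair is then fused at some point of $I_n$ and separated at a later one. □

## 5. Conclusions

Among polyhedral fusion penalties, the linear images of $\ell_1$ are exactly those whose clusterpath has polynomial smoothed complexity. Any linear dependence between the edge directions of the dual ball allows the path to simulate rectifier networks. For $\ell_\infty$, the path changes from a tree of linear size in dimension two to one that can have exponentially many partitions in dimension three.

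These lower bounds concern exact paths and partitions. The path has polynomial length, so most of the splits in our examples are very small, and the centroids can still be approximated on a grid of values of $\lambda$. Our results do not determine the number of breakpoints for independent samples from a fixed density, or the worst case without noise for oblique images of $\ell_1$.
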